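\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pool}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Threshold at $2k-1$ Queries for Greedy Batch Active Learning
and Survey Problems on Gaussian Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a Gaussian random field (GRF), greedy selection of $k$ queries removes at least a $(1-1/e)$ fraction of the risk that the best $k$ queries remove. This gives no multiplicative bound on the risk that remains. We determine exactly how many greedy queries such a bound requires. After $2k-2$ queries, the greedy risk can exceed the optimal $k$-query risk by an arbitrary factor, even on a tree. After $2k-1$ queries, the factor for V-optimality is at most $7$ on every graph, and after $10k$ queries it is at most $1$. The survey risk $\bm 1^T\Sigma\bm 1$ has the same threshold, but its worst-case factor there is $\Theta(k)$. For this risk we find the whole trade-off for large $k$: with $(\delta^2+2\delta\cot\delta)k$ queries, $0<\delta\le\pi/2$, the worst-case factor tends to $1/\sin^2\delta$. No bound depends on the size, weights or regularization of the graph.
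\end{abstract}

\section{Introduction}

In batch active learning on a graph, a learner pays for the labels of a few nodes and predicts the rest. In an active survey, it predicts only their sum. Under a Gaussian random field (GRF) prior [2], both risks are posterior variances that depend on the query set alone. The usual way to choose this set is to add, again and again, the node that lowers the risk most [1, 3, 4].

Ma, Garnett and Schneider [1] proved that both risk reductions are submodular. By [5], the first $m$ greedy queries $S_m$ and the best set $O$ of $k$ queries then satisfy
\begin{equation}\label{eq:old}
R(S_m)\le R(O)+e^{-m/k}\big(R(\emptyset)-R(O)\big).
\end{equation}
The problem posed in [1], however, is to minimize $R$. The prior risk $R(\emptyset)$ diverges as the regularization of the Laplacian vanishes, so (\ref{eq:old}) gives no uniform bound on $R(S_m)/R(O)$ for any $m$.

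The other greedy guarantees we know also depend on the instance. [6] showed that greedy V-optimal selection reaches the risk $R(O)$ within $k(1+\ln((N-1)^2w_{\max}/w_{\min}))$ queries, on $N$ nodes with edge weights in $[w_{\min},w_{\max}]$.\footnote{[6] also states a factor $e/(e-1)$ for the risk at $m=k$, as a consequence of [5]. Theorem~\ref{thm:tree} shows that the forward greedy algorithm has no such guarantee.} For general supermodular risks, [7] obtained a factor $1+\eps$ with a budget that grows with the logarithm of the initial error. [8, 9] treated singular Laplacians, with an additive error that decays exponentially in $m/k$. [10] analyzed greedy regression in attractive Gaussian models through supermodularity. Recently, [11] stressed the gap between risk and risk reduction in Bayesian linear regression, and bounded the risk ratio linearly in the largest initial leverage score. That score is infinite for exact observations. A budget of $O(k)$ is known to suffice for orthogonal matching pursuit, but under a restricted isometry condition [12] that GRFs need not satisfy.

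In this paper, we remove the dependence on the instance and show how far this can be taken. The worst-case ratio $R(S_m)/R(O)$ is finite if and only if $m\ge 2k-1$. At this threshold the two criteria of [1] separate: the ratio drops to a constant for V-optimality, but only to $\Theta(k)$ for surveys. For surveys we give an upper bound and a family of examples that match at every larger budget ratio. The logarithmic budget factor of [6] becomes $10$, and the optimal factor for surveys is asymptotically $\pi^2/4$.

\section{Gaussian Random Fields and Greedy Subset Selection}

\subsection{The GRF model}

Let $X\sim\mathcal N(0,L^{-1})$ be indexed by the nodes $\V$. We assume only that $L$ is a \emph{Stieltjes matrix}, i.e.\ symmetric positive definite with nonpositive off-diagonal entries. This covers regularized Laplacians and connected Laplacians with one node deleted. Write $\Sigma^S$ for the covariance of $X$ given $X_S$. It is $L_{\V\setminus S}^{-1}$ padded with zeros. Inequalities between vectors or matrices are entrywise.

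Stieltjes matrices have nonnegative inverses, and their principal submatrices and Schur complements are Stieltjes [13]. We use two consequences.
\begin{itemize}
\item[(P1)] For disjoint $S$ and $A$, the precision matrix $Q$ of $X_A$ given $X_S$ is Stieltjes. All conditional covariances and regression coefficients among the nodes are nonnegative.
\item[(P2)] Let $s\notin S\cup A$. Given $X_S$, and after centering, $X_s$ is a positive multiple of $q^TX_A+\xi$, where $q\ge0$ and $\xi$ is standard normal and independent of $X_A$. The precision of $X_A$ given $X_{S\cup\{s\}}$ is $Q+qq^T$. In particular, more conditioning increases the precision entrywise.
\end{itemize}

\subsection{Risks for Classification and Surveys}

For a test set $\T\subseteq\V$, the classification (V-optimality) risk and the survey risk are
\[
R_c(S)=\sum_{v\in\T}\Sigma^S_{vv},\qquad R_s(S)=\sum_{u,v\in\T}\Sigma^S_{uv}.
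\]
Both have the form
\begin{equation}\label{eq:risk}
R(S)=\sum_a\Var(Y_a\mid X_S),\qquad Y_a=\mu_a^TX,\quad \mu_a\ge0 .
\end{equation}
The \emph{gain} of a node is $g_S(v)=R(S)-R(S\cup\{v\})$. For $v\notin S$,
\[
g_S(v)=\|w_v\|^2/\Sigma^S_{vv},\qquad\text{where } w_v=\big(\Cov(Y_a,X_v\mid X_S)\big)_a\ge0 .
\]

\subsection{The Subset Selection Problem and Its Worst-Case Ratio}

Queries come from a pool $\Pool\subseteq\V$ and have unit costs, except in \S~5. The greedy algorithm starts from $S_0=\emptyset$ and obtains $S_t$ from $S_{t-1}$ by adding a node of $\Pool\setminus S_{t-1}$ with the largest gain. Ties are broken arbitrarily. Throughout, $O\subseteq\Pool$ is a set of $k$ nodes, for instance an optimal one.

Call an instance \emph{standard} if $L$ is a connected graph Laplacian plus a positive diagonal, $\T=\Pool=\V$, and $|\V|>\max(m,k)$. Let $\rho_c(m,k)$ and $\rho_s(m,k)$ be the suprema of $R(S_m)/R(O)$ for the two risks, over standard instances, greedy runs and sets $O$. Both are at least $1$, as large graphs with $L$ close to the identity show.

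\section{The Threshold and Risk Bounds for the Greedy Method}

\subsection{Major results}

$\bullet$ \emph{Below the threshold.} If $k\ge2$ and $m\le2k-2$, then $\rho_c(m,k)=\rho_s(m,k)=\infty$ (Theorem~\ref{thm:tree}).

\medskip\noindent
$\bullet$ \emph{V-optimality.} If $m\ge2k-1$, then $\rho_c(m,k)\le7$. If $m\ge10k$, then $\rho_c(m,k)=1$ (Theorems~\ref{thm:general} and~\ref{thm:V}).

\medskip\noindent
$\bullet$ \emph{Surveys near the threshold.} If $m\ge 2k-1$, then (Theorems~\ref{thm:general} and~\ref{thm:lower})
\begin{equation}\label{eq:order}
\frac{k-1}{60\,(m-2k+2)}\le\rho_s(m,k)\le\frac{8m}{m-2k+2}.
\end{equation}

\noindent
$\bullet$ \emph{The exact survey trade-off.} The function $\theta(\delta)=\delta^2+2\delta\cot\delta$ has derivative $2\cot\delta\,(1-\delta\cot\delta)$, so it increases from $2$ to $\pi^2/4$ on $(0,\pi/2]$. We prove (Theorems~\ref{thm:survey} and~\ref{thm:lower})
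\begin{equation}\label{eq:curve}
\rho_s(m,k)\to\frac1{\sin^2\delta}\qquad\text{as }k\to\infty,\quad m/k\to\theta(\delta).
\end{equation}
For example, the ratio is $4$ at $m\approx2.09k$, $2$ at $m\approx2.19k$, and $1$ from $m\approx2.47k$ on.

\subsection{Proofs}

The first lemma is a quantitative form of the submodularity proved in [1].

\begin{lemma}\label{lem:basic}
Let $u,v\notin S$ have correlation $\varrho$ given $X_S$. Then
\begin{itemize}
\item[(a)] $\langle w_u,w_v\rangle\ge g_S(u)\,\Sigma^S_{uv}$;
\item[(b)] $g_{S\cup\{u\}}(v)\le(1-\varrho^2)\,g_S(v)$;
\item[(c)] $g_S(v)-g_{S\cup\{u\}}(v)\ge\varrho^2g_S(u)$.
\end{itemize}
\end{lemma}

\begin{proof}
The case $u=v$ is trivial. Otherwise put $\hat w_v=w_v/\sqrt{\Sigma^S_{vv}}$. Covariances given $X_{S\cup\{u\}}$ or $X_{S\cup\{v\}}$ are nonnegative, so $\hat w_v\ge\varrho\hat w_u$ and $\hat w_u\ge\varrho\hat w_v$. The first inequality gives (a). Together they give $0\le\hat w_v-\varrho\hat w_u\le(1-\varrho^2)\hat w_v$. This implies (b), since $g_{S\cup\{u\}}(v)=\|\hat w_v-\varrho\hat w_u\|^2/(1-\varrho^2)$. The left side of (c) is symmetric in $u$ and $v$, so (c) follows from (b).
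\end{proof}

Fix a greedy run and a set $O$, and let $\lambda=\max_{i\in O}g_{S_m}(i)$. If $\lambda=0$, then $R(S_m)=R(S_m\cup O)\le R(O)$ and all our upper bounds hold. Otherwise we scale $L$ so that $\lambda=1$. Gains never increase, so each of the $m$ greedy gains is at least $1$.

We use two potentials. For a set $S$, let $G$ be the restriction of $\Sigma^S$ to $O\setminus S$. Put $Q=G^{-1}$, $\ell_i=\sqrt{G_{ii}}$ and $\phi_{ij}=\ell_i\ell_j-G_{ij}\ge0$. Define
\[
\Phi(S)=\sum_{i\ne j}(-Q_{ij})\phi_{ij}=|O\setminus S|-\ell^TQ\ell,
\qquad
\Psi(S)=\sum_{i\in O}\min\{1,g_S(i)\}.
\]
The two forms of $\Phi$ agree because $\operatorname{tr}(QG)=|O\setminus S|$, which is the computation behind Foster's theorem on effective resistances [14]. The first form gives $\Phi\ge0$. The second gives $\Phi(\emptyset)\le k-1$, since $\ell^TG^{-1}\ell\ge\ell_i^2/G_{ii}=1$. Also $\Psi(\emptyset)\le k$. The threshold $2k-1$ is the sum of these two bounds.

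For a greedy step from $S$ to $S'=S\cup\{s\}$, define $y\ge1$, $b\ge0$, $f$ and $d$ by
\[
y^2=g_S(s),\qquad b^2=g_{S\cup O}(s),\qquad f=\Phi(S)-\Phi(S'),\qquad d=\Psi(S)-\Psi(S').
\]
If $s\notin O$, take $q$ and $\xi$ from (P2) with $A=O\setminus S$. Put $r=\sqrt{q^TGq}$, $\bm y=w_s/\sqrt{\Sigma^S_{ss}}$ and $\bm b=(\Cov(Y_a,\xi))_a$. Then
\begin{equation}\label{eq:decomp}
\|\bm y\|=y,\qquad\|\bm b\|=b,\qquad
1+r^2=\frac{\Sigma^S_{ss}}{\Sigma^{S\cup O}_{ss}},\qquad
\sqrt{1+r^2}\,\bm y=\sum_iq_iw_i+\bm b .
\end{equation}

\begin{lemma}[One step]\label{lem:step}
In every step $f,d\ge0$, and at least one of the following holds:
\begin{itemize}
\item[(I)] $f+d+b^2\ge1$;
\item[(II)] $s\notin O$, \ $1+r^2\le2y^2$, \ and \ $f\ge1-2\sqrt{1+r^2}\,\langle\bm y,\bm b\rangle/y^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Primes refer to $S'$, and $g_i=g_S(i)\le y^2$ for $i\in O$. Lemma~\ref{lem:basic} shows that no term of $\Psi$ increases, so $d\ge0$. On $O\setminus S'$ we have $G=G'+xx^T$ with $x_i=\Sigma^S_{is}/\sqrt{\Sigma^S_{ss}}$. By Cauchy--Schwarz, $\ell_i\ell_j\ge\ell'_i\ell'_j+x_ix_j$, i.e.\ $\phi\ge\phi'$.

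If $s\in O$, then $Q'$ is a principal submatrix of $Q$, so $f\ge0$. Moreover $d\ge1$, so (I) holds.

Let $s\notin O$. Then $-Q=-Q'+qq^T$, so $f\ge q^T\phi q\ge0$. If $r=0$, then $b=y\ge1$ and (I) holds. Assume $r>0$. By the Sherman--Morrison formula, $G'q=Gq/(1+r^2)$. Hence
\[
\omega_i:=\frac{q_i(Gq)_i}{q^TGq}=\frac{q_i(G'q)_i}{q^TG'q}
\]
defines a probability vector. Let $\zeta$ and $\zeta'$ be the risk reductions from observing the single variable $Z=q^TX_{O\setminus S}$, given $X_S$ and given $X_{S'}$. We have $\langle w_i,w_j\rangle\le\frac12(g_i+g_j)(G_{ij}+\phi_{ij})$. This and Lemma~\ref{lem:basic}(a) give, respectively,
\begin{equation}\label{eq:zeta}
\zeta=\frac{\|\sum_iq_iw_i\|^2}{r^2}\le\sum_i\omega_ig_i+\frac{y^2f}{r^2},
\qquad
\zeta'=\frac{\|\sum_iq_iw'_i\|^2}{q^TG'q}\ge\sum_i\omega_ig'_i .
\end{equation}

Suppose $r\ge y$. Observing $Z$ and $X_s$ in the two possible orders shows that $\zeta+b^2=y^2+\zeta'$. Since $g_i\le y^2$ and $y\ge1$, each $i$ has $g_i-g'_i\le y^2-1+d$. So (\ref{eq:zeta}) yields
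\[
y^2-b^2=\zeta-\zeta'\le y^2-1+d+f,
\]
which is (I).

Suppose $r<y$. Then $1+r^2\le2y^2$. By (\ref{eq:decomp}) and (\ref{eq:zeta}), $\|\sqrt{1+r^2}\,\bm y-\bm b\|^2\le y^2(r^2+f)$. Expanding the square gives (II).
\end{proof}

Write $\Psi_m=\Psi(S_m)=\sum_{i\in O}g_{S_m}(i)\in[1,k]$ and $B=R(O)-R(O\cup S_m)$. Summing over the $m$ steps, and using submodularity for the last inequality,
\begin{equation}\label{eq:sums}
\sum f\le k-1,\qquad\sum d\le k-\Psi_m,\qquad\sum b^2=B,\qquad R(S_m)\le R(O)-B+\Psi_m .
\end{equation}

\begin{theorem}[Both risks]\label{thm:general}
For any risk of the form (\ref{eq:risk}) and any pool, $m\ge2k-1$ implies $R(S_m)\le\frac{8m}{m-2k+2}R(O)$, and $m\ge10k$ implies $R(S_m)\le R(O)$.
\end{theorem}

\begin{proof}
Both cases of Lemma~\ref{lem:step} imply $f+d+2\sqrt2\,b\ge1$. By (\ref{eq:sums}) and Cauchy--Schwarz,
\[
(m-2k+1+\Psi_m)^2\le8mB .
\]
The left side is at least $(m-2k+2)\Psi_m$. With (\ref{eq:sums}) and $B\le R(O)$, this gives the first claim. If $m\ge10k$, then $(m-2k+1+x)^2/x$ decreases on $(0,k]$, and at $x=k$ it is at least $(0.9m)^2/k\ge8m$. Hence $\Psi_m\le B$, which gives the second claim.
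\end{proof}

For V-optimality, the error term in (II) can be charged to the test nodes one at a time. Here the coordinates of $\bm y$ and $\bm b$ are indexed by $\T$.

\begin{lemma}[Charging]\label{lem:charge}
Let $R=R_c$ and $v\in\T\cap\Pool$. The sum of $c_v=\sqrt{1+r^2}\,\bm y_v\bm b_v/y^2$ over the steps that satisfy (II) is at most $3\Sigma^O_{vv}$.
\end{lemma}

\begin{proof}
Consider such a step. If $v\in S\cup O$, then $c_v=0$. Otherwise write $\Sigma=\Sigma^S$, $\tilde\Sigma=\Sigma^{S\cup O}$ and $\nu=\Sigma^O_{vv}$, and let $\varrho$ be the correlation of $v$ and $s$ given $X_S$. By (\ref{eq:decomp}),
\[
y^2c_v=\Sigma_{vs}\,\tilde\Sigma_{vs}/\tilde\Sigma_{ss}.
\]
For $v\ne s$, let $P$ and $\tilde P$ be the precisions of $(X_v,X_s)$ given $X_S$ and given $X_{S\cup O}$. By (P1) and (P2), $|\tilde P_{vs}|\le|P_{vs}|$ and $\tilde P_{ss}\ge P_{ss}$. Also $1/\tilde P_{vv}\le\tilde\Sigma_{vv}\le\nu$. Therefore
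\[
\frac{\tilde\Sigma_{vs}}{\tilde\Sigma_{ss}}=\frac{|\tilde P_{vs}|}{\tilde P_{vv}}\le\nu|P_{vs}|,
\qquad
\frac{\tilde\Sigma_{vs}}{\tilde\Sigma_{vv}}=\frac{|\tilde P_{vs}|}{\tilde P_{ss}}\le\frac{|P_{vs}|}{P_{ss}}=\frac{\Sigma_{vs}}{\Sigma_{vv}} .
\]
The first inequality gives $y^2c_v\le\nu\varrho^2/(1-\varrho^2)$. The second gives $y^2c_v\le\nu\varrho^2(1+r^2)\le2\nu\varrho^2y^2$, and this bound also holds for $v=s$, where $\varrho=1$.

Let $g=g_S(v)$ and $g'=g_{S'}(v)$. Since $v\in\Pool$, we have $y^2\ge\max\{1,g\}$. By Lemma~\ref{lem:basic}(b) and (c),
\[
\frac{c_v}{\nu}\le\frac{\varrho^2}{\max\{\frac12,(1-\varrho^2)y^2\}}
\le\frac{g-g'}{\max\{1,g\}\max\{\frac12,g'\}}\le\psi(g')-\psi(g),
\]
where $\psi(x)=3-2x$ on $[0,1]$ and $\psi(x)=1/x$ for $x\ge1$. The last inequality is immediate if $g\le1$ or $g'\ge1$. If $\frac12\le g'<1<g$, it reads $1/g'\le3-2g'$. If $g'<\frac12$ and $g>1$, it reads $(1-2g')(1-1/g)\ge0$. Both are true. Along the run, $\psi(g_S(v))$ is nondecreasing and lies in $(0,3]$, so its increments sum to at most $3$.
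\end{proof}

\begin{theorem}[V-optimality]\label{thm:V}
If $\T\subseteq\Pool$ and $m\ge2k-1$, then $R_c(S_m)\le7R_c(O)$.
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:step} over the steps. By Lemma~\ref{lem:charge} and (\ref{eq:sums}), $m\le2k-1-\Psi_m+B+6R_c(O)$. Thus $\Psi_m-B\le6R_c(O)$, and the last inequality of (\ref{eq:sums}) finishes the proof.
\end{proof}

Our examples are easier to describe with node weights $\mu>0$, that is, with the risks $\sum_v\mu_v\Sigma^S_{vv}$ and $\mu^T\Sigma^S\mu$. The weights can then be removed.

\begin{lemma}[Removing weights]\label{lem:weights}
Take a Stieltjes matrix with a connected graph, weights $\mu>0$, $\Pool=\V$ and $|\V|>\max(m,k)$. Suppose every greedy run has $R(S_m)>\rho R(O)$. Then the same is true in some standard instance for the corresponding unweighted risk. If the first graph is a tree, so is the second.
\end{lemma}

\begin{proof}
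Let $h=L^{-1}\bm1>0$. The variables $X_v/h_v$ have a precision with row sums $h_v>0$, which is a Laplacian plus a positive diagonal. Absorb this change of scale into $\mu$. The hypothesis survives small perturbations, because there are finitely many query sequences and a non-greedy one stays non-greedy. So we may take $\mu$ rational, and then integral by scaling.

Attach $\mu_v-1$ new leaves to each $v$ by edges of weight $M$, and project each leaf to $v$. A leaf equals $X_v$ plus independent noise of variance $1/M$. As $M\to\infty$, the unweighted risk of any set tends to the weighted risk of its projection. In the weighted instance every unqueried node has positive gain. Hence, for large $M$, every greedy run of length $m$ projects to a greedy run, and the strict inequality persists. Finally, add a small positive diagonal term at the leaves.
\end{proof}

\begin{theorem}[Below the threshold]\label{thm:tree}
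If $k\ge2$ and $m\le2k-2$, then $\rho_c(m,k)=\rho_s(m,k)=\infty$, even when the graph must be a tree.
\end{theorem}

\begin{proof}
The tree has inner nodes $s_1,\dots,s_{k-1}$ and leaves $O=\{o_1,\dots,o_k\}$. Write $s_k=o_k$. The children of $s_i$ are $o_i$ and $s_{i+1}$, and each equals $X_{s_i}$ plus independent noise of variance $\tau_i$. The root $s_1$ has variance $\tau_0$.

Fix $\eps>0$, and set $\mu(o_k)=1$ and $\tau_{k-1}=1$. For $i=k-1,\dots,1$, do the following. Let $\mu(o_i)$ be the total weight of the subtree of $s_{i+1}$, and let $\mu(s_i)=\eps/\tau_i$. Then take $\tau_{i-1}\ge1$ so large that, given its parent (if any), $s_i$ is the unique best first query in its own subtree.

This is possible. As $\tau_{i-1}\to\infty$, the risk of the subtree after a query at $v$ tends to $\sum_e\tau(e)M_e(v)^a$. Here $e$ ranges over the edges of the subtree, $\tau(e)$ is the noise variance on $e$, $M_e(v)$ is the weight on the side of $e$ away from $v$, and $a=1$ or $2$ for the two risks. For $v=s_i$, every $M_e(v)$ is the weight of the strictly lighter side. For any other $v$, at least one is the weight of the heavier side.

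Given $s_1,\dots,s_{i-1}$, the leaves $o_1,\dots,o_{i-1}$ and the subtree of $s_i$ are independent, and their risks add. So the greedy algorithm queries every node after its parent. There are $2k-1$ nodes, hence some leaf is outside $S_m$, and its own noise gives $R(S_m)\ge1$. On the other hand $\Var(X_{s_i}\mid X_O)\le\tau_i$, so the two risks of $O$ are at most $k\eps$ and $(k\eps)^2$. Apply Lemma~\ref{lem:weights} and let $\eps\to0$.
\end{proof}

\section{The Exact Trade-off for Active Surveys}

\subsection{The Upper Bound and Its Proof}

We split the comparison with $O$ into one extremal problem for each node of $O$, as in the factor-revealing analysis of greedy facility location [15]. For $a,v\ge0$, define
\[
H(a,v)=\max_{0\le x\le1}\big\{2xa+(1-x^2)v\big\},
\]
a form of the reverse Huber function [16]. It is nondecreasing in each argument, subadditive in the pair $(a,v)$, and at least $\max\{2a,v\}$. For $u,\gamma,A\ge0$,
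\begin{equation}\label{eq:tangent}
H(\gamma u,u^2)\ge2Au-(A^2-\gamma^2)_+ .
\end{equation}
To see this, take $x=1$ if $A\le\gamma$. Otherwise take $x=\gamma/A$ and use $u^2\ge2Au-A^2$. Next, if vectors $Z,U_1,\dots,U_k$ have nonnegative inner products, then
\begin{equation}\label{eq:split}
\|Z\|^2+\Big\|\sum_iU_i\Big\|^2\ge\sum_iH\big(\langle Z,U_i\rangle,\|U_i\|^2\big).
\end{equation}
Indeed, for any $x_i\in[0,1]$, add the inequalities $\|Z-\sum x_iU_i\|^2\ge0$ and $\|\sum U_i\|^2-\|\sum x_iU_i\|^2\ge\sum(1-x_i^2)\|U_i\|^2$.

For $z\ge1$ let $p(z)=\sqrt{z^2-1}+\arcsin(1/z)$. If $z=\csc\varphi$ with $0<\varphi\le\pi/2$, then
\[
p(z)=\cot\varphi+\varphi,\qquad p(z)^2-\cot^2\varphi=\theta(\varphi),\qquad p(z)-z=\varphi-\tan(\varphi/2)\ge0 .
\]

\begin{lemma}\label{lem:ode}
For $z>1$ and $0\le x\le\ln z$, we have $p(z)\cosh x-\sqrt{z^2-1}\,\sinh x\le p(ze^{-x})$.
\end{lemma}

\begin{proof}
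Call the two sides $A(x)$ and $F(x)$. For $x<\ln z$, write $ze^{-x}=\csc\alpha$ with $\alpha<\pi/2$. Then $F'=-\cot\alpha$ and $F''=\cot\alpha+\tan\alpha\ge F$. Also $A''=A$, $A(0)=F(0)$ and $A'(0)=F'(0)$. Hence $F(x)-A(x)=\int_0^x\sinh(x-t)\,(F''-F)(t)\,dt\ge0$. The endpoint follows by continuity.
\end{proof}

\begin{lemma}[One node]\label{lem:node}
Let $0<\delta\le\pi/2$, $y_t\ge\csc\delta$ and $\gamma_t=\sqrt{y_t^2-1}$ for $t=1,\dots,m$. Let nonnegative numbers $u_t,W_t,\sigma_t$ satisfy
\[
W_{t-1}=W_t+y_tu_t,\qquad\sigma_{t-1}^2=\sigma_t^2+u_t^2,\qquad W_{t-1}\le y_t\sigma_{t-1},\qquad W_m\le\sigma_m\csc\delta .
\]
Put $C_t=\sum_{j=t+1}^mH(\gamma_ju_j,u_j^2)+H(W_m\cos\delta,\sigma_m^2)$. Then $C_0\ge2W_0-\theta(\delta)$.
\end{lemma}

\begin{proof}
Let $z_t=W_t/\sigma_t$. If $\sigma_t=0$, then $W_t=0$ and we set $z_t=0$. Since $\gamma_j\ge y_j\cos\delta$, subadditivity gives
\begin{equation}\label{eq:tail}
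C_t\ge H(z_t\sigma_t\cos\delta,\ \sigma_t^2).
\end{equation}
Let $T$ be the first index with $z_T\le\csc\delta$. If $T=0$, then (\ref{eq:tail}) and (\ref{eq:tangent}) with $A=z_0$ give $C_0\ge2W_0-1$, which suffices. Otherwise we prove
\begin{equation}\label{eq:claim}
C_{t-1}\ge2\sigma_{t-1}\,p(z_{t-1})-\theta(\delta)\qquad\text{for }t=T,T-1,\dots,1 .
\end{equation}
The lemma follows from the case $t=1$, because $p(z)\ge z$.

Fix $t$. Write $\sigma,z$ for the values at $t-1$, and $\sigma',z',y,\gamma,u$ for those at $t$. Then $z=\csc\varphi$ with $\varphi<\delta$. Put $p=p(z)$, $\kappa=\cot\varphi=\sqrt{z^2-1}$ and
\[
A(x)=p\cosh x-\kappa\sinh x=\kappa e^{-x}+\varphi\cosh x .
\]
Note that $\gamma-\kappa\ge y-z\ge0$. If $\sigma'>0$, write $u=\sigma'\sinh\tau$ and $\sigma=\sigma'\cosh\tau$. Then $z'=ze^{-\tau}-(y-z)\sinh\tau$, so $z'=ze^{-\tau'}$ for some $\tau'\in[\tau,\infty]$. Since $\kappa<z$, the function $A(x)-ze^{-x}$ increases on $x\ge0$. For every finite $x\in[\tau,\tau']$ we therefore have
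\[
p\cosh\tau-\gamma\sinh\tau\le A(\tau)-ze^{-\tau}+z'\le A(x),
\]
that is,
\begin{equation}\label{eq:move}
\sigma p\le\gamma u+\sigma'A(x).
\end{equation}

\emph{Case 1: $t<T$.} Here $\sigma'>0$ and $z'>1$. By (\ref{eq:move}) at $x=\tau'$ and Lemma~\ref{lem:ode}, $\sigma p\le\gamma u+\sigma'p(z')$. Since $C_{t-1}\ge2\gamma u+C_t$, the claim for $t+1$ implies the claim for $t$.

\emph{Case 2: $t=T$ and $pu\ge\kappa\sigma$.} We have $C_{T-1}\ge H(\kappa u,u^2)+H(0,\sigma'^2)$. Apply (\ref{eq:tangent}) to these terms with $A=pu/\sigma$ and $A=p\sigma'/\sigma$. The result is $C_{T-1}\ge2\sigma p-(p^2-\kappa^2)$, and $p^2-\kappa^2=\theta(\varphi)\le\theta(\delta)$.

\emph{Case 3: $t=T$ and $pu<\kappa\sigma$.} Now $\sigma'>0$ and $\tau<\tau_*$, where $\tanh\tau_*=\kappa/p$ and $A(\tau_*)^2=\theta(\varphi)$. Take $x=\min\{\tau',\tau_*\}$. By (\ref{eq:tail}), (\ref{eq:tangent}) and (\ref{eq:move}),
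\[
C_{T-1}\ge2\sigma p-\big(A(x)^2-z'^2\cos^2\delta\big)_+ .
\]
If $x=\tau_*$, this proves (\ref{eq:claim}). Otherwise $x=\tau'\in[\tau_0,\tau_*]$, where $\tau_0=\ln(z\sin\delta)\in(0,\ln z]$. The expression in parentheses is then the value at $x$ of
\[
h(x)=A(x)^2-z^2e^{-2x}\cos^2\delta=(\kappa^2-z^2\cos^2\delta)e^{-2x}+\kappa\varphi(1+e^{-2x})+\varphi^2\cosh^2x .
\]
This function is convex, because $\kappa=z\cos\varphi\ge z\cos\delta$. Lemma~\ref{lem:ode} gives $h(\tau_0)\le p(\csc\delta)^2-\cot^2\delta=\theta(\delta)$. Also $h(\tau_*)\le\theta(\varphi)\le\theta(\delta)$. Hence $h(x)\le\theta(\delta)$.
\end{proof}

\begin{theorem}[Survey upper bound]\label{thm:survey}
For any pool and test set, and $0<\delta\le\pi/2$, if $m\ge\theta(\delta)k$ then $R_s(S_m)\le R_s(O)/\sin^2\delta$.
\end{theorem}

\begin{proof}
This time scale $L$ so that $\lambda=\csc^2\delta$. We treat centered random variables as vectors, with the covariance as inner product, and write $Z^{(t)}=Z-\E[Z\mid X_{S_t}]$. Let $Y=\sum_{v\in\T}X_v$. By (P1), $\E[Y\mid X_O]=\sum_{i\in O}U_i$, where $U_i$ is a nonnegative multiple of $X_i$.

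Let $N_t$ be the unit vector along $X_s^{(t-1)}$, where $s$ is the $t$-th query. The $N_t$ are orthonormal. Put
\[
y_t=\langle Y,N_t\rangle,\qquad u_{it}=\langle U_i,N_t\rangle,\qquad W_{it}=\langle Y^{(t)},U_i^{(t)}\rangle,\qquad\sigma_{it}=\|U_i^{(t)}\| .
\]
All of these are nonnegative by (P1). The $t$-th greedy gain is $y_t^2$, and $W_{it}^2=g_{S_t}(i)\,\sigma_{it}^2$. So the hypotheses of Lemma~\ref{lem:node} hold for each $i\in O$. Expand $R_s(O)=\|Y-\sum_iU_i\|^2$ and use $R_s(S_m)=\|Y^{(m)}\|^2$ to get
\begin{align*}
R_s(O)-\sin^2\delta\,R_s(S_m)-m
={}&\sum_{t=1}^m\Big[\gamma_t^2+\Big(\sum_iu_{it}\Big)^2\Big]\\
&+\Big[\|\cos\delta\,Y^{(m)}\|^2+\Big\|\sum_iU_i^{(m)}\Big\|^2\Big]-2\sum_iW_{i0}.
\end{align*}
Apply (\ref{eq:split}) to each bracket, and then Lemma~\ref{lem:node} to each $i$. The right side is at least $-k\theta(\delta)\ge-m$.
\end{proof}

\subsection{Matching Examples}

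The examples are complete bipartite graphs between $O$ and $n$ \emph{decoys} $1,\dots,n$. Let $K=k-1\ge1$. Choose $\mu_0>0$, $b_t>0$ and $0<a_t\le1$ with $\sum_ta_t^2<K$. Let $L$ have unit diagonal and entries $-a_t/\sqrt{kK}$ between decoy $t$ and each node of $O$. The survey weights are $\mu_0$ on $O$ and $b_t\sqrt{k/K}$ on decoy $t$. For a set $D$ of decoys, define
\[
w(D)=\frac{K\mu_0+\sum_{t\in D}a_tb_t}{K-\sum_{t\in D}a_t^2}.
\]

\begin{lemma}[Decoys go first]\label{lem:decoy}
Suppose $b_t>(1-a_t)\,w(\{t,\dots,n\})$ for every $t$, and $n\le m<n+k$. Then every greedy run has
\[
R(S_m)=(n+k-m)\mu_0^2,\qquad\text{while}\qquad R(O)=\frac kK\sum_tb_t^2 .
\]
\end{lemma}

\begin{proof}
Suppose only decoys have been queried, and let $D$ be the set of remaining ones. Put $\nu=K-\sum_{t\in D}a_t^2>0$. The Schur complement on $O$ is $I-\frac{K-\nu}{kK}\bm1\bm1^T$. It is positive definite, which for $D=\{1,\dots,n\}$ shows that $L$ is. Its inverse $I+\frac{K-\nu}{k\nu}\bm1\bm1^T$ is the conditional covariance of $X_O$. For $t\in D$ we have $X_t=\frac{a_t}{\sqrt{kK}}\sum_{i\in O}X_i+\xi_t$, with independent standard normal $\xi_t$. With $Y=\mu^TX$ and $i\in O$, the conditional moments are therefore
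\begin{align*}
\Var X_i&=\tfrac Kk(1+1/\nu),&\Cov(Y,X_i)&=w(D),\\
\Var X_t&=1+a_t^2/\nu,&\Cov(Y,X_t)&=\sqrt{k/K}\,\big(a_tw(D)+b_t\big).
\end{align*}
So the gains of $i$ and $t$ are
\[
\frac kK\cdot\frac{w(D)^2}{1+1/\nu}\qquad\text{and}\qquad\frac kK\cdot\frac{(a_tw(D)+b_t)^2}{1+a_t^2/\nu}.
\]
For $t=\min D$ we have $w(D)\le w(\{t,\dots,n\})$, hence $a_tw(D)+b_t>w(D)$. This decoy beats every node of $O$. Thus the first $n$ queries are the decoys, in some order. After them the nodes of $O$ are independent with unit variance, which gives $R(S_m)$. Given $X_O$, only the $\xi_t$ remain, which gives $R(O)$.
\end{proof}

\begin{theorem}[Survey lower bounds]\label{thm:lower}
The lower bound in (\ref{eq:order}) and the limit (\ref{eq:curve}) hold.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weights}, weighted examples suffice.

\emph{Near the threshold.} Let $j=m-2k+2\ge1$. Since $\rho_s\ge1$, we may assume $j\le K/60$. Take $\mu_0=1$, $n=K+2j-1$ and $h=\lceil K/2\rceil\le0.51K$. The last $h$ decoys have $a_t^2=1-2j/h$ and $b_t=10j/K\le1/6$. The others have $a_t=1$ and $b_t=\eps$. Then $\sum_ta_t^2=K-1$.

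The condition of Lemma~\ref{lem:decoy} is trivial when $a_t=1$. For the last $h$ decoys it holds because
\[
1-a_t\le\frac{4j}K\qquad\text{and}\qquad w(\{t,\dots,n\})\le\frac{K+h/6}{K-h}<\frac52 .
\]
Hence $R(S_m)=j$, while $R(O)\le\frac{61}{60}\cdot\frac{51j^2}{K}+\frac kKn\eps^2<\frac{60j^2}K$ for small $\eps$.

\emph{The curve.} Theorem~\ref{thm:survey}, applied with any $\delta'<\delta$, gives $\limsup\rho_s\le\csc^2\delta$. For the converse, let $c=\delta+\cot\delta$ and $E(\varphi)=\cos\varphi+\varphi\sin\varphi$, so that $E(\delta)=c\sin\delta$. The functions $a(\varphi)=\cos\varphi/E$ and $b(\varphi)=\varphi/E$ satisfy
\[
1-a=b\sin\varphi,\qquad a^2=\Big(\frac{\sin\varphi}E\Big)',\qquad ab=\Big(-\frac1E\Big)',\qquad b^2=\Big(\frac{\sin\varphi-\varphi\cos\varphi}E\Big)' .
\]
As $\rho_s\ge1$, we may assume $\delta<\pi/2$. Fix a small $\eps>0$ and set
\[
n=\lfloor cK(\delta-\eps)\rfloor,\quad\varphi_t=\eps+\frac t{cK},\quad a_t=a(\varphi_t),\quad b_t=(1+\eps)b(\varphi_t),\quad\mu_0=\csc\delta .
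\]
As $k\to\infty$, Riemann sums give, uniformly in $t$,
\[
1-\frac1K\sum_{l\ge t}a_l^2=\frac{c\sin\varphi_t}{E(\varphi_t)}+o(1),
\qquad
\mu_0+\frac1K\sum_{l\ge t}a_lb_l=\frac{(1+\eps)c}{E(\varphi_t)}-\eps\csc\delta+o(1).
\]
The first quantity is bounded away from $0$, since $\varphi_t\ge\eps$. So for large $k$ we have $\sum_ta_t^2<K$ and $w(\{t,\dots,n\})<(1+\eps)\csc\varphi_t=b_t/(1-a_t)$ for all $t$. Also
\[
\frac nk\to c(\delta-\eps)<\theta(\delta),\qquad\frac{n+k-m}k\to1-\delta\cot\delta-c\eps>0 .
\]
Thus Lemma~\ref{lem:decoy} applies and gives
\[
\frac{R(S_m)}k\to\frac{1-\delta\cot\delta-c\eps}{\sin^2\delta},
\qquad
\frac{R(O)}k\to(1+\eps)^2c\int_\eps^\delta b^2\,d\varphi\le(1+\eps)^2(1-\delta\cot\delta).
\]
Letting $\eps\to0$ proves (\ref{eq:curve}).
\end{proof}

\section{An Example with Nonuniform Costs}

The algorithm in [1] also allows node costs, and then selects by gain per unit cost. Our upper bounds do not extend to this setting, even when all costs lie in $[1,1+\eps]$.

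Take a path with $X_t=\xi_1+\dots+\xi_t$ for $t=1,\dots,n$, where the $\xi_t$ are independent and $\Var\xi_t=\eta^t$. Let $\Pool=\V$ and $\T=\{n\}$, so that the two risks coincide. Node $t$ costs $1+\eps t/n$. After nodes $1,\dots,t-1$ are queried, every remaining gain lies in $[\eta^t,\eta^t/(1-\eta)]$. For small $\eta$, the algorithm therefore takes the cheapest remaining node, which is $t$. Its risk is still positive after spending $n-1$, whereas node $n$ alone gives risk $0$ at cost $1+\eps$. Since $n$ is arbitrary, no constant budget factor gives a bounded risk ratio.

\section{Conclusion}

We showed that greedy selection on GRFs needs exactly $2k-1$ queries before its risk is within a bounded factor of the optimal $k$-query risk (Theorems~\ref{thm:general} and~\ref{thm:tree}). The V-optimality ratio then falls at once to at most $7$ (Theorem~\ref{thm:V}). We do not claim that this constant, or the budget factor $10$ that matches the optimum, is the best possible.

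In \S~4, we showed that the survey ratio instead falls from $\Theta(k)$ to $1$ along the curve (\ref{eq:curve}), which no analysis of the greedy algorithm can improve. All of our lower bounds concern this algorithm, and they do not rule out better guarantees for other selection methods.

\subsubsection*{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
[1] Y. Ma, R. Garnett and J. Schneider. Submodularity in Batch Active Learning and Survey Problems on Gaussian Random Fields. arXiv:1209.3694, 2012.

[2] X. Zhu, J. Lafferty and Z. Ghahramani. Combining Active Learning and Semi-Supervised Learning Using Gaussian Fields and Harmonic Functions. ICML Workshop on the Continuum from Labeled to Unlabeled Data, 2003.

[3] M. Ji and J. Han. A Variance Minimization Criterion to Active Learning on Graphs. AISTATS 2012.

[4] Y. Ma, R. Garnett and J. Schneider. $\Sigma$-Optimality for Active Learning on Gaussian Random Fields. NIPS 2013.

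[5] G. Nemhauser, L. Wolsey and M. Fisher. An Analysis of Approximations for Maximizing Submodular Set Functions I. Mathematical Programming, 1978.

[6] S. Mahalanabis and D. \v{S}tefankovi\v{c}. Subset Selection for Gaussian Markov Random Fields. arXiv:1209.5991, 2012.

[7] C. Boutsidis, E. Liberty and M. Sviridenko. Greedy Minimization of Weakly Supermodular Set Functions. arXiv preprint, 2015.

[8] H. Li, R. Peng, L. Shan, Y. Yi and Z. Zhang. Current Flow Group Closeness Centrality for Complex Networks. arXiv:1802.02556, 2018.

[9] M. Fornace and M. Lindsey. Column and Row Subset Selection Using Nuclear Scores: Algorithms and Theory for Nystr\"om Approximation, CUR Decomposition, and Graph Laplacian Reduction. arXiv:2407.01698, 2024.

[10] J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning Some Popular Gaussian Graphical Models without Condition Number Bounds. arXiv:1905.01282, 2019.

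[11] S. Mussmann. The Approximation Ratio for the Risk of Myopic Bayesian Active Learning for Linear Regression. arXiv:2607.06642, 2026.

[12] T. Zhang. Sparse Recovery with Orthogonal Matching Pursuit under RIP. IEEE Transactions on Information Theory, 2011.

[13] A. Berman and R. Plemmons. Nonnegative Matrices in the Mathematical Sciences. SIAM, 1994.

[14] R. M. Foster. The Average Impedance of an Electrical Network. In Contributions to Applied Mechanics (Reissner Anniversary Volume), 1949.

[15] K. Jain, M. Mahdian, E. Markakis, A. Saberi and V. Vazirani. Greedy Facility Location Algorithms Analyzed Using Dual Fitting with Factor-Revealing LP. Journal of the ACM, 2003.

[16] A. B. Owen. A Robust Hybrid of Lasso and Ridge Regression. Contemporary Mathematics 443, 2007.
}

\end{document}
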